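# Error bounds of dimension-independent order for PDE-regularized learning with shallow networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a function of $d$ variables from $m$ point values, regularized by the energy of an inexact elliptic PDE. Known bounds damp the PDE error by the square of the data spacing, which is at best $m^{-2/d}$. We show that for networks with one hidden layer of width $n$ and suitably distributed points, the spacing can be replaced by $n/m$, up to logarithms. This holds for every continuous activation function and without bounds on the weights. A second method attains the $L^2$ best approximation error of all such networks, up to a PDE error term of almost the same order, by solving a bounded number of linear problems. No method based on point values can improve the ratio $n/m$ when $n\le m^{1-1/d}$, and a second hidden layer restores the spacing $m^{-1/d}$.

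## 1. Introduction

Suppose that an unknown function $u$ on $\Omega=(0,1)^d$ is to be learned from $m$ measurements, and that $u$ approximately solves a known elliptic PDE. Gräser and Alathur Srinivasan [5] add the energy of this PDE to a least squares fit of local averages. For a minimizer $\tilde u_h$ in an arbitrary ansatz set $V_h$ they prove
$$\|\tilde u_h-u\|\le CR^2E_{\rm pde}+CE_{\rm data}+C\inf_{v\in V_h}\bigl(\|v-u\|+R\|\nabla(v-u)\|\bigr).$$
Here $\|\cdot\|$ is the $L^2(\Omega)$-norm, $E_{\rm pde}$ and $E_{\rm data}$ measure the inexactness of the PDE and of the data, and $R$ is the spacing of the data.

Their aim is to understand how far the approximation power of neural networks can be realized by learning. Since $R\ge cm^{-1/d}$, the bound needs about $\varepsilon^{-d/2}$ measurements to guarantee accuracy $\varepsilon$, even if a very small network approximates $u$. We ask whether this is necessary. The question touches all three aspects of the error distinguished in [5].

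**Generalization:** On Sobolev classes the optimal rates deteriorate with $d$, both for exact data [12] and for regression with inexact physics [2]. Dimension-independent rates are known for networks with bounded weights [1, 11], for single ridge functions [15], and for ridge sums with linearly independent directions [3]. Recent stability results for sampled networks fix the inner weights [13] or have a constant that depends on the parameter set [7].

**Expressivity:** Good approximability does not imply good learnability. On the approximation spaces of ReLU networks with at least two hidden layers, no sampling method has an $L^2$ order above $1/2+1/d$, whatever the approximation rate is [6, 8]. This is called the theory-to-practice gap.

**Learning:** Minimization over networks is nonconvex, and the estimate of [5] requires control of the gap to the global minimum.

**Our contribution:** Let $V_h$ consist of networks with one hidden layer of width $n$. For $m$ random points that are graded towards $\partial\Omega$, we prove
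$$\|\tilde u_h-u\|\le C\rho^2E_{\rm pde}+C\inf_{v\in V_h}\bigl(\|v-u\|+\rho\|\nabla(v-u)\|\bigr),\qquad \rho\asymp\frac nm\log^{d+5}m$$
(Theorem 2). The method uses plain point values. The activation is any continuous function, the weights are unrestricted, and the directions of the neurons may be arbitrarily close. For noisy data we obtain the univariate rate $(n/m)^{2/5}$, up to logarithms.

Theorem 3 dispenses with nonconvex minimization and removes the gradient from the approximation term. Theorem 4 shows that the ratio $n/m$ is optimal and that the result fails for two hidden layers. As a consequence, targets with bounded PDE error that ridge sums approximate with order $\beta\ge2/(d-1)$ can be learned with the exact order
$$\frac{2\beta}{2+\beta}$$
(Corollary 1). To our knowledge these results are new. Only the algebraic orders are independent of $d$. The constants and the powers of the logarithms are not.

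The proofs use several known ideas. Orthogonal expansions on a ball preserve ridge functions [14, 18]. Shift-invariant spaces have small reproducing filters, an approach that goes back to Juditsky and Nemirovski [10]. Lemma 2 is a continuous multivariate form of the argument in [17, Propositions 2.2 and 2.3], and geometric refinement towards the boundary is also used in [17]. The passage from summable Fourier coefficients to sampling is standard in compressed sensing [4, 9]. Iterated median estimation comes from sparse Fourier algorithms, see e.g. [16].

Section 2 describes the learning problem, and Section 3 contains its error analysis. The method based on linear problems follows in Section 4 and the lower bounds in Section 5.

## 2. Problem setting

### 2.1. Auxiliary PDE and ansatz sets

Let $d\ge2$ and let $V$ be a closed subspace with $H_0^1(\Omega)\subset V\subset H^1(\Omega)$. The auxiliary PDE is given by
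$$\tilde a(w,v)=\int_\Omega\tilde\alpha\nabla w\cdot\nabla v+\tilde\sigma wv\,dx,\qquad\tilde\ell(v)=\int_\Omega\tilde fv\,dx,$$
with bounded measurable $\tilde\alpha\ge\tilde\alpha_{\min}>0$ and $\tilde\sigma\ge0$, and with $\tilde f\in L^2(\Omega)$. Our only assumption on the target $u\in V$ is the one of [5, Theorem 1]:
$$E_{\rm pde}:=\sup_{v\in V,\ \|v\|\le1}|\tilde\ell(v)-\tilde a(u,v)|<\infty .$$
We fix a Borel representative of $u$. Its values at the random points below are almost surely independent of this choice. Unless stated otherwise, constants $c,C$ depend only on $d$ and the bounds for $\tilde\alpha,\tilde\sigma$.

The set of *ridge sums* of length $n$ is
$$\mathcal R_n=\Bigl\{\sum_{j=1}^ng_j(w_j\cdot x)\ \Bigm|\ w_j\in\mathbb R^d,\ g_j\in C(\mathbb R)\Bigr\}.$$
It contains every network with one hidden layer of width $n$ and continuous activation. The ansatz set is any nonempty $V_h\subset\mathcal R_n\cap V$. As in the experiments of [5], the main case is that of natural boundary conditions, $V=H^1(\Omega)$.

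### 2.2. Graded point data

Let $m\ge3$ and $L=\lceil\log_2m\rceil$. Split each interval $[2^{-j-1},2^{-j}]$, $j=1,\dots,L$, and its mirror image under $t\mapsto1-t$ into $2d$ equal parts. The $d$-fold products of these parts form a family $\mathcal Q$ of $(4dL)^d$ boxes.

Let $T=[-\frac12,\frac12]^d$ and let $B$ be its circumscribed ball. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $\frac12T$ and is supported in $\frac34T$. For $Q\in\mathcal Q$ let $A_Q$ be the affine map with positive diagonal linear part that takes $\frac12T$ onto $Q$. We write $v_Q=v\circ A_Q$.

The $2d$-fold dilation of any part of $[2^{-j-1},2^{-j}]$ lies in $[2^{-j-2},5\cdot2^{-j-2}]$. Hence the sets $A_QB$ lie in $\Omega$ and have bounded overlap. Since the $A_Q$ are contractions, we get
$$\sum_Q|Q|\,\|v_Q\|_{L^2(B)}^2\le C\|v\|^2,\qquad\sum_Q|Q|\,\|\nabla v_Q\|_{L^2(B)}^2\le C\|\nabla v\|^2.\tag{1}$$
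The boxes cover $[h,1-h]^d$ with $h=2^{-L-1}\le1/(2m)$. We apply $\int_0^h|v|^2\le2\int_h^{2h}|v|^2+2h^2\int_0^{2h}|v'|^2$ and its mirror image in one coordinate after the other. This gives
$$\|v\|^2\le C\sum_Q|Q|\,\|\chi v_Q\|_{L^2(T)}^2+Cm^{-2}\|\nabla v\|^2\qquad\forall v\in H^1(\Omega).\tag{2}$$

For each $Q$ draw $m_0=\lfloor m/\#\mathcal Q\rfloor$ independent uniform points $y_{Q,i}\in T$. The data points are $p_{Q,i}=A_Qy_{Q,i}$, so there are at most $m$ of them. We set
$$\langle w,v\rangle_m=\sum_Q\frac{|Q|}{m_0}\sum_{i=1}^{m_0}\chi(y_{Q,i})^2\,w(p_{Q,i})\,v(p_{Q,i}),\qquad\|v\|_m^2=\langle v,v\rangle_m .$$
By (1), each fixed $v$ satisfies $\mathbb E\|v\|_m^2\le C\|v\|^2$.

### 2.3. PDE-regularized learning problem

The data are $b(p_{Q,i})=u(p_{Q,i})+\xi_{Q,i}$. The errors $\xi_{Q,i}\sim N(0,\nu^2)$ are independent of each other and of the points, and $\nu=0$ is the case of exact data. For a parameter $\rho>0$ we minimize
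$$\tilde J(v)=\tfrac12\|v-b\|_m^2+\rho^2\Bigl(\tfrac12\tilde a(v,v)-\tilde\ell(v)\Bigr)$$
over $V_h$. This is the functional of [5] with point values in place of local averages. Its quadratic part defines $\|v\|_{\tilde c}^2=\|v\|_m^2+\rho^2\tilde a(v,v)$.

## 3. Error bounds for shallow networks

### 3.1. An inverse estimate for ridge sums

The terms of a ridge sum may be huge and cancel each other, so we avoid estimating them individually. Let $\Pi_N$ be the $L^2(B)$-orthogonal projection onto the polynomials of degree less than $N$.

**Lemma 1.** *If $v\in\mathcal R_n$ has directions $w_1,\dots,w_n$, then*
$$\Pi_Nv\in S_N:=\operatorname{span}\{(w_j\cdot x)^i\mid1\le j\le n,\ 0\le i<N\}.$$
*Moreover, for $v\in H^1(B)$, $\phi\in C^\infty(\overline B)$ and $j\in\mathbb N$,*
$$\|v-\Pi_Nv\|_{L^2(B)}\le CN^{-1}\|\nabla v\|_{L^2(B)},\qquad\|\phi-\Pi_N\phi\|_{L^2(B)}\le C_jN^{-2j}\|\phi\|_{H^{2j}(B)}.$$

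*Proof.* After scaling, $B$ is the unit ball. Consider
$$\mathcal Dp=-\operatorname{div}\bigl((I-xx^T)\nabla p\bigr)=-\Delta p+(x\cdot\nabla)^2p+d\,x\cdot\nabla p .$$
Since $(I-xx^T)x=0$ on $\partial B$, smooth $p$ and $v\in H^1(B)$ satisfy
$$(\mathcal Dp,v)_{L^2(B)}=e(p,v):=\int_B\nabla p^T(I-xx^T)\nabla v\,dx .$$
Let $p$ be a polynomial of degree $i$ that is orthogonal to all polynomials of lower degree. Then $\mathcal Dp-i(i+d)p$ has lower degree, and by symmetry it is also orthogonal to all such polynomials. Thus $\mathcal Dp=i(i+d)p$.

These eigenvalues are distinct. On the polynomials of any bounded degree, $\Pi_N$ is therefore a polynomial in $\mathcal D$. As $\mathcal D$ maps polynomials in $w\cdot x$ to polynomials in $w\cdot x$, so does $\Pi_N$. The first claim follows by Weierstrass approximation of the $g_j$.

Let $v=\sum_iv_i$ be the orthogonal expansion by degree. Bessel's inequality for the nonnegative form $e$ gives $\sum_ii(i+d)\|v_i\|_{L^2(B)}^2\le\|\nabla v\|_{L^2(B)}^2$, which proves the first estimate. Expanding $\mathcal D^j\phi$ proves the second. ∎

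The space $S_N$ has dimension at most $nN$ and is invariant under translations. These two properties force local sparsity in frequency. We write $\hat g_k$, $k\in\mathbb Z^d$, for Fourier coefficients on $T$.

**Lemma 2.** *Let $S$ be a translation invariant space of polynomials of dimension at most $D$. For $j\in\mathbb N$ and $p=2/(j+1)$,*
$$\|\widehat{\chi f}\|_{\ell^p}\le C_jD^{j/2}\|f\|_{L^2(T)}\qquad\forall f\in S .$$

*Proof.* Let $\mathcal K$ be the reproducing kernel of $S$ in $L^2(T')$, where $T'=\frac1{8j}T$. Since $\int_{T'}\mathcal K(z,z)\,dz\le D$, some $z\in T'$ has $\mathcal K(z,z)\le(8j)^dD$. Put $\varphi(y)=\mathcal K(z,z-y)1_{T'}(z-y)$. Then $\varphi$ is supported in $\frac1{4j}T$ and $\|\varphi\|_{L^2}^2=\mathcal K(z,z)$.

Reproducing the value of $f(x-z+\cdot)\in S$ at $z$ gives $f(x)=(f*\varphi)(x)$ for every $x$. Let $F$ be obtained by convolving the periodic extension of $f|_T$ with $\varphi$ a total of $j$ times. In view of the supports, $F=f$ on $\frac34T$, so $\chi F=\chi f$. Hölder's inequality with $j+1$ factors yields
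$$\|\hat F\|_{\ell^p}=\|\hat f\hat\varphi^j\|_{\ell^p}\le\|f\|_{L^2(T)}\|\varphi\|_{L^2}^j .$$
Finally $\|\hat\chi*\hat F\|_{\ell^p}\le\|\hat\chi\|_{\ell^p}\|\hat F\|_{\ell^p}$, because $p\le1$. ∎

**Lemma 3.** *For $v\in\mathcal R_n\cap H^1(B)$, $0<\rho\le1$ and $K\ge1$,*
$$\sum_k|\widehat{\chi v}_k|\le C\sqrt{n/\rho}\,\bigl(\|v\|_{L^2(B)}+\rho\|\nabla v\|_{L^2(B)}\bigr),\qquad\sum_{|k|_\infty>K}|\widehat{\chi v}_k|\le C\sqrt n\,K^{-1/5}\|v\|_{H^1(B)}.$$

*Proof.* Let $N_l=2^l\lceil1/\rho\rceil$, $f_0=\Pi_{N_0}v$, and $f_l=\Pi_{N_l}v-\Pi_{N_{l-1}}v$ for $l\ge1$. By Lemma 1 we have $v=\sum_lf_l$ in $L^2(B)$ with $f_l\in S_{N_l}$, and
$$\|f_l\|_{L^2(B)}\le CN_l^{-1}\|\nabla v\|_{L^2(B)}\qquad(l\ge1).$$
Lemma 2 with $j=1$ gives $\|\widehat{\chi f_l}\|_{\ell^1}\le C\sqrt{nN_l}\|f_l\|_{L^2(B)}$. Summation proves the first estimate.

For the second estimate take $\rho=1$. We have $\partial_if_l\in S_{N_l}$, and the $L^2$ Markov inequality gives $\|\partial_if_l\|_{L^2(T)}\le CN_l^2\|f_l\|_{L^2(T)}$. The proof of Lemma 2 also applies with $\partial_i\chi$ in place of $\chi$. Hence
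$$\sum_k|k||\widehat{\chi f_l}_k|\le CN_l^2\sqrt{nN_l}\,\|f_l\|_{L^2(B)}.$$
The contribution of $f_l$ to the tail is thus at most
$$C\min\{1,N_l^2/K\}\sqrt{n/N_l}\,\|v\|_{H^1(B)}\le C\sqrt n\,K^{-1/5}N_l^{-1/10}\|v\|_{H^1(B)},$$
which is summable in $l$. ∎

### 3.2. Sampling inequality and improved $L^2(\Omega)$-coercivity

The next result takes the place of the localized Poincaré inequality of [5].

**Theorem 1.** *There is a constant $C_0=C_0(d)$ with the following property. If*
$$\rho_*:=C_0\,\frac nm\log^{d+5}m\le1,$$
*then with probability at least $1-1/m$,*
$$\|v\|\le C\|v\|_m+C\rho_*\|\nabla v\|\qquad\forall v\in\mathcal R_{2n}\cap H^1(\Omega).$$

*Proof.* Fix $Q$. Let $A$ be the matrix with entries $m_0^{-1/2}e^{2\pi\mathrm ik\cdot y_{Q,i}}$ for $|k|_\infty\le m^5$. It has $\mathcal N=(2m^5+1)^d$ columns. We use the restricted isometry theorem [4, Theorem 12.31]: if $m_0\ge Cs\log^4\mathcal N$ with an absolute constant $C$, then with probability at least $1-\mathcal N^{-\log^3\mathcal N}$,
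$$\tfrac12|x|^2\le|Ax|^2\le\tfrac32|x|^2\quad\text{for all $x$ with at most $s$ nonzero entries.}$$
Take the largest admissible $s$. For large $C_0$, the assumption $\rho_*\le1$ ensures $s\ge1$ and $cm/\log^{d+4}m\le s\le m$. With probability at least $1-1/m$ the estimate holds for all $Q$.

Split an arbitrary $x$ into blocks $x^0,x^1,\dots$ of $s$ entries, in order of decreasing modulus. Then $\sum_{j\ge1}|x^j|\le s^{-1/2}|x|_1$ and $|Ax^0|\le|Ax|+\sqrt{3/2}\sum_{j\ge1}|x^j|$. Hence $|x|\le C|Ax|+Cs^{-1/2}|x|_1$.

Now let $g$ be continuous and periodic with summable Fourier coefficients. Bounding its high frequency part in the maximum norm, we obtain
$$\|g\|_{L^2(T)}^2\le\frac C{m_0}\sum_i|g(y_{Q,i})|^2+C[g]^2,\qquad[g]:=s^{-1/2}\sum_k|\hat g_k|+\sum_{|k|_\infty>m^5}|\hat g_k|.\tag{3}$$

Affine maps preserve $\mathcal R_{2n}$, so Lemma 3 applies to every $v_Q$, however anisotropic $Q$ is. For $\rho_*\le\rho\le1$ we have $1/m\le\sqrt{\rho/s}$. Lemma 3 with $K=m^5$ and (1) therefore give
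$$\sum_Q|Q|\,[\chi v_Q]^2\le\frac{Cn}{s\rho}\bigl(\|v\|+\rho\|\nabla v\|\bigr)^2\le\frac{C\rho_*}{C_0\,\rho\log m}\bigl(\|v\|+\rho\|\nabla v\|\bigr)^2,\tag{4}$$
with $C$ independent of $C_0$. Inserting (3), and (4) with $\rho=\rho_*$, into (2) yields
$$\|v\|^2\le C\|v\|_m^2+CC_0^{-1}\|v\|^2+C\rho_*^2\|\nabla v\|^2 .$$
For large $C_0$ the middle term is absorbed. ∎

**Remark 1.** The grading cannot be omitted. With constant probability, $m$ uniform points miss a corner of size $cm^{-1/d}$. A ReLU neuron supported there forces $\rho_*\ge cm^{-1/d}$. The shape of $\Omega$ also matters, since any $m$ points in a ball miss a cap of depth $cm^{-2/(d-1)}$. By affine invariance and summation, Theorem 1 does extend to finite unions of parallelepipeds.

### 3.3. Error analysis

Minimizers in $V_h$ need not exist, so we allow an algebraic error. For $\tilde u_h\in V_h$ set
$$E_{\rm approx}=\inf_{v\in V_h}\bigl(\|v-u\|+\rho\|\nabla(v-u)\|\bigr),\qquad E_{\rm alg}=\Bigl(\tilde J(\tilde u_h)-\inf_{V_h}\tilde J\Bigr)^{1/2}.$$

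**Theorem 2.** *Let $\rho_*\le\rho\le1$ and $0<t<1$. With probability at least $1-t-2/m$, every $\tilde u_h\in V_h$ satisfies*
$$\|\tilde u_h-u\|\le C\Bigl(\rho^2E_{\rm pde}+t^{-1/2}E_{\rm approx}+\nu\sqrt{\rho_*/\rho}+E_{\rm alg}\Bigr).$$

*Proof.* Let $v\in V_h$ and $z=\tilde u_h-v\in\mathcal R_{2n}\cap V$. On the event of Theorem 1,
$$\|z\|+\rho\|\nabla z\|\le C\|z\|_{\tilde c}.\tag{5}$$
Expanding the functional gives
$$\tilde J(v+z)-\tilde J(v)=\tfrac12\|z\|_{\tilde c}^2+\langle v-b,z\rangle_m+\rho^2\tilde a(v-u,z)-\rho^2\bigl(\tilde\ell(z)-\tilde a(u,z)\bigr).\tag{6}$$
The left hand side is at most $E_{\rm alg}^2$.

To estimate the noise, we condition on the points and use Gaussian tail bounds. With probability at least $1-1/m$, all $Q$ and all $|k|_\infty\le m^5$ satisfy
$$\Bigl|\frac1{m_0}\sum_i\xi_{Q,i}\chi(y_{Q,i})e^{2\pi\mathrm ik\cdot y_{Q,i}}\Bigr|\le C\nu\sqrt{\frac{\log m}{m_0}},\qquad\max_i|\xi_{Q,i}|\le C\nu\sqrt{\log m}.$$
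Expand $\chi z_Q$ in its Fourier series and use the second bound for $|k|_\infty>m^5$. Since $s\le m_0$ and $\sum_Q|Q|\le1$, estimates (4) and (5) give
$$|\langle\xi,z\rangle_m|\le C\nu\sqrt{\log m}\sum_Q|Q|\,[\chi z_Q]\le C\nu\sqrt{\rho_*/\rho}\,\|z\|_{\tilde c}.$$

We bound the other terms of (6) by the Cauchy–Schwarz inequality, the definition of $E_{\rm pde}$, and (5). Solving for $\|z\|_{\tilde c}$ and using (5) again, we find for all $v\in V_h$
$$\|\tilde u_h-u\|\le C\bigl(\rho^2E_{\rm pde}+Z(v)+\nu\sqrt{\rho_*/\rho}+E_{\rm alg}\bigr),$$
where $Z(v)=\|v-u\|+\rho\|\nabla(v-u)\|+\|v-u\|_m$. A deterministic minimizing sequence $v_l$ for $E_{\rm approx}$ satisfies $\mathbb E\inf_lZ(v_l)^2\le CE_{\rm approx}^2$. Markov's inequality completes the proof. ∎

For exact data, $\rho=\rho_*$ gives the bound of the introduction. For noisy data, the choice $\rho^5=\nu^2\rho_*/E_{\rm pde}^2$, when it lies in the admissible range, makes the PDE and noise terms equal to $E_{\rm pde}^{1/5}(\nu^2\rho_*)^{2/5}$.

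**Remark 2.** The test problem of [5] has $u=\sum_i\cos(\pi x_i)$ and the activation $\max\{t,0\}^3$. With one hidden layer, cubic spline approximation gives $E_{\rm approx}\le C(n^{-4}+\rho n^{-3})$. For exact data, negligible algebraic error and $n\asymp m^{1/3}$, Theorem 2 yields the error $m^{-4/3}$ up to logarithms, in every dimension. The order observed in [5], for a different design and architecture, is $m^{-2/d}$.

## 4. Learning without nonconvex minimization

### 4.1. An iteration of linear problems

We now assume exact data. The idea is to estimate the low frequencies of $u$ from the data, using their sparsity, and to let the PDE supply the high frequencies.

Fix $0<\varepsilon<1$ and $r>0$, and let $n\le m^{1-\varepsilon}$. With a large constant $C_1=C_1(d)$ put
$$N=\lceil C_1m^{1-\varepsilon}/n\rceil,\qquad s=\lceil m^{1-\varepsilon/3}\rceil,\qquad J=\lceil7r/\varepsilon\rceil .$$
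Define $F_Qv=|Q|^{1/2}\bigl(\widehat{\chi v_Q}_k\bigr)_{|k|_\infty\le N}$ and $Fv=(F_Qv)_{Q\in\mathcal Q}$. Split the points belonging to each $Q$ into $J$ batches of equal size, discarding any remainder. Starting from $u_0=0$, perform the following steps for $j=0,\dots,J-1$.

1. Divide the next batch into $\lceil C\log m\rceil$ groups of equal size. For each entry of $F(u-u_j)$, take the median of the groupwise Monte Carlo estimates, separately for the real and imaginary parts.
2. Add $Fu_j$ and keep the $s$ largest entries for each $Q$, setting the others to zero. Call the result $\gamma$.
3. Let $u_{j+1}$ minimize $\frac12|Fv-\gamma|^2+N^{-2}\bigl(\frac12\tilde a(v,v)-\tilde\ell(v)\bigr)$ over $V$.

Step 3 is a linear elliptic problem, which we assume to be solved exactly. The number $J$ of such problems is independent of $m$, $n$ and $d$. The output is in general not a network.

### 4.2. Error analysis

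**Theorem 3.** *There is a constant $C$, depending also on $\varepsilon$ and $r$, such that for $m\ge C$, with probability at least $1-1/m$,*
$$\|u_J-u\|\le C\inf_{v\in\mathcal R_n}\|v-u\|+C\Bigl(\frac n{m^{1-\varepsilon}}\Bigr)^2E_{\rm pde}+Cm^{-r}\|u\|.$$

*Proof.* Truncating the Fourier series of $\chi v_Q$ at $|k|_\infty\le N$ causes an $L^2(T)$ error of at most $CN^{-1}\|v_Q\|_{H^1(T)}$. For large $C_1$, estimates (1) and (2) therefore imply
$$\|v\|\le C|Fv|+CN^{-1}\|\nabla v\|\qquad\forall v\in H^1(\Omega).$$
Thus Step 3 is well-posed. Expanding its functional around $u$ as in (6) gives
$$\|u_{j+1}-u\|\le CN^{-2}E_{\rm pde}+C|\gamma-Fu|.\tag{7}$$

Next we show that $Fu$ is nearly sparse. Let $\sigma_s(x)$ be the Euclidean distance from $x$ to the vectors with at most $s$ nonzero entries. Take $v\in\mathcal R_n$ with $\|v-u\|\le\|u\|$. Put $N'=\lceil Nm^{\varepsilon/3}\rceil$ and $f=\Pi_{N'}v_Q$.

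Applying Lemma 1 to $\phi=\chi e^{2\pi\mathrm ik\cdot y}$ and using the symmetry of $\Pi_{N'}$ gives, for every $l\in\mathbb N$,
$$|\widehat{\chi v_Q}_k-\widehat{\chi f}_k|\le C_l(N/N')^{2l}\|v_Q\|_{L^2(B)}\qquad(|k|_\infty\le N).$$
Lemma 2 and Stechkin's inequality $\sigma_s(x)\le s^{1/2-1/p}\|x\|_{\ell^p}$ give
$$\sigma_s(\widehat{\chi f})\le C_l(nN'/s)^{l/2}\|v_Q\|_{L^2(B)}.$$
Both $N/N'$ and $nN'/s$ are at most $Cm^{-\varepsilon/3}$, and there are at most $Cm^d$ indices with $|k|_\infty\le N$. Choosing $l$ large, we get $\sigma_s(F_Qv)\le Cm^{-r}|Q|^{1/2}\|v_Q\|_{L^2(B)}$. With (1) and $\|v\|\le2\|u\|$ this yields
$$\Bigl(\sum_Q\sigma_s(F_Qu)^2\Bigr)^{1/2}\le C\inf_{v\in\mathcal R_n}\|v-u\|+Cm^{-r}\|u\|.\tag{8}$$

Given the earlier batches, $u-u_j$ is a fixed function. By Chebyshev's inequality, each group estimate has error at most
$$\eta_Q=C\Bigl(\frac{|Q|\log^{d+1}m}{m}\Bigr)^{1/2}\|(u-u_j)_Q\|_{L^2(T)}$$
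with probability at least $3/4$. Choose the constant in Step 1 large. By Hoeffding's inequality and a union bound, all medians in all steps then have error at most $2\eta_Q$, with probability at least $1-1/m$.

If $|y-x|_\infty\le\eta$ and $H_sy$ retains the $s$ largest entries of $y$, then
$$|H_sy-x|\le2\sigma_s(x)+3\sqrt s\,\eta .$$
Indeed, let $I$ and $I^*$ index the $s$ largest entries of $y$ and $x$. The error on $I$ is at most $\sqrt s\eta$. The error outside $I\cup I^*$ is at most $\sigma_s(x)$. Finally $|x_{I^*\setminus I}|\le|x_{I\setminus I^*}|+2\sqrt s\eta\le\sigma_s(x)+2\sqrt s\eta$.

Apply this with $x=F_Qu$. By (1),
$$\Bigl(s\sum_Q\eta_Q^2\Bigr)^{1/2}\le Cm^{-\varepsilon/6}\log^{(d+1)/2}m\,\|u_j-u\|.$$
Together with (7) and (8) we obtain, for large $m$,
$$\|u_{j+1}-u\|\le C\Bigl(\inf_{v\in\mathcal R_n}\|v-u\|+N^{-2}E_{\rm pde}+m^{-r}\|u\|\Bigr)+m^{-\varepsilon/7}\|u_j-u\|.$$
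Iterating $J$ times proves the claim. ∎

**Remark 3.** Theorem 3 extends to sums of $n$ continuous functions of $d_0$ linear forms each, with the PDE term $(n/m^{1-\varepsilon})^{2/d_0}E_{\rm pde}$. This covers $n$ parallel networks of any depth whose first layers have width $d_0$. The proof of Lemma 1 is unchanged and gives $\dim S_N\le nN^{d_0}$. One then takes $N=\lceil C_1(m^{1-\varepsilon}/n)^{1/d_0}\rceil$ and $N'=\lceil Nm^{\varepsilon/(3d_0)}\rceil$.

## 5. Optimality of the error bounds

In this section $V=H^1(\Omega)$, $\tilde\alpha=\tilde\sigma=1$ and $\tilde f=0$. Thus $E_{\rm pde}=\|u-\Delta u\|$ for $u\in C_c^\infty(\Omega)$. Networks have the activation $\psi(t)=\max\{t,0\}^\kappa$ with an integer $\kappa\ge1$, on which constants may depend. We write $d'=d-1$ and $y=(y_1,y')$. Hats now denote Fourier transforms.

### 5.1. Wave packets

We first show that about $q^{d'}$ neurons can imitate a bump on a strip that is $q$ times wider than the bump. Fix $r\in\mathbb N$ and
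$$\Psi(y)=g(y_1)\zeta(y')\in C_c^\infty((-1,1)^d),\qquad\|\Psi\|_{L^2}=1,$$
where $g$ is the $r$-th derivative of a test function. For an integer $q\ge2$ let $\Sigma_q=\mathbb R\times(-q,q)^{d'}$.

**Lemma 4.** *The following holds with constants that may depend on $\Psi$ but not on $q$.*

*(i) For each integer $K\ge2$ there is a ridge sum $z$ of length at most $(5qK^3)^{d'}$ with $\|z-\Psi\|_{L^2(\Sigma_q)}\le CK^{-r}$.*

*(ii) For each $0<\varepsilon<1$ there is a network $z$ with one hidden layer of width at most $C_\varepsilon q^{d'}$ such that $\|z-\Psi\|_{L^2(\Sigma_q)}\le\varepsilon$ and $\|\nabla z\|_{L^2(\Sigma_q)}\le C$.*

*Proof.* (i) Let $\tau=1/(2qK)$ and $\Theta=\tau\mathbb Z^{d'}\cap[-K^2,K^2]^{d'}$. Define the real functions
$$G_\theta(t)=\int_{1/K\le|\omega|\le K}|\omega|^{d'}\hat g(\omega)\hat\zeta(\omega\theta)e^{2\pi\mathrm i\omega t}\,d\omega,\qquad z(y)=\tau^{d'}\sum_{\theta\in\Theta}G_\theta(y_1+\theta\cdot y').$$
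For $1/K\le|\omega|\le K$, the Fourier transform of $z$ in $y_1$ is $\hat g(\omega)$ times a partial Fourier sum of $\zeta$. This sum is taken on the centered cube of side $P=1/(\tau|\omega|)\ge2q$ and contains all frequencies up to $K$. Its $L^2$ error on that cube is therefore at most $CK^{-r}$.

The remaining $\omega$ contribute at most $CK^{-r}$, since $\hat g$ decays rapidly and $|\hat g(\omega)|\le C|\omega|^r$. Plancherel's theorem proves (i). It also gives $\|\nabla z\|_{L^2(\Sigma_q)}\le\|\nabla\Psi\|_{L^2}$.

(ii) Fix $K$ such that the error in (i) is at most $\varepsilon/2$. Let $H$ be the Hilbert space of real functions on $\mathbb R$ with
$$\|e\|_H^2=\int|\hat e(\omega)|^2(1+\omega^2)(1+|\omega|^{-1})^{d'}\,d\omega<\infty .$$
For any $\omega\ne0$, the cube $(-q,q)^{d'}$ is covered by period cells of side $P$ with total volume at most $(2q+P)^{d'}\le\tau^{-d'}(1+|\omega|^{-1})^{d'}$. Plancherel's theorem in $y_1$ and orthogonality in $y'$ give
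$$\Bigl\|\tau^{d'}\sum_{\theta\in\Theta}e_\theta(y_1+\theta\cdot y')\Bigr\|_{H^1(\Sigma_q)}\le C_K\max_\theta\|e_\theta\|_H .\tag{9}$$

Let $\phi$ be the forward difference of $\psi$ of order $\kappa+d$. It is Lipschitz and compactly supported, with $\hat\phi(\omega)=O(|\omega|^{d'})$. Thus $\phi\in H$. Since $\hat\phi\ne0$ almost everywhere, only $0$ is orthogonal to all translates of $\phi$, so these translates span a dense subspace of $H$.

The set $\{G_\theta\mid|\theta|_\infty\le K^2\}$ is compact in $H$ and independent of $q$. Each of its elements is therefore within $\varepsilon/(2C_K)$ of a univariate network whose width is bounded independently of $\theta$ and $q$. Substituting these networks into $z$ and using (9) proves (ii). ∎

### 5.2. Lower bounds

A *method* is any algorithm, possibly adaptive and randomized, that computes an approximation $u^\sharp$ from at most $m$ exact point values of $u$.

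**Theorem 4.** *Let $C_2\ge1$ and $\rho>0$. Suppose that a method satisfies, for each $u\in C_c^\infty(\Omega)$ with probability at least $3/4$,*
$$\|u^\sharp-u\|\le C_2\bigl(\rho^2E_{\rm pde}+E_{\rm approx}\bigr).$$
*There are $c>0$ and $n_0$, depending only on $d,\kappa,C_2$, such that for $n,m\ge n_0$:*

*(a) If $V_h$ consists of all networks with one hidden layer of width $n$, then $\rho\ge c\min\{n/m,\ m^{-1/d}\}$.*

*(b) If $V_h$ consists of all networks with two hidden layers and at most $n$ neurons, then $\rho\ge cm^{-1/d}$.*

*Proof.* Consider $4m$ test functions with disjoint supports. For one of them, say $u$, the run of the method on the zero function samples $\operatorname{supp}u$ with probability at most $1/4$. With probability at least $1/4$, the method then returns the same output for $0$ and $u$ and meets its guarantee for both. That output must be $0$, so
$$\|u\|\le C_2\bigl(\rho^2E_{\rm pde}+E_{\rm approx}\bigr).\tag{10}$$

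(a) For an integer $2\le q\le m^{1/d}$ put $h=c_dq^{d'}/m$ with a small constant $c_d$. Then $h\le1/q$, and $\Omega$ contains $4m$ disjoint boxes with sides $2h,2/q,\dots,2/q$. To the box with center $a$ we assign
$$u_a(x)=\Psi\bigl((x_1-a_1)/h,\ q(x'-a')\bigr).\tag{11}$$
This change of variables maps $\Omega$ into $\Sigma_q$, and $E_{\rm pde}\le Ch^{-2}\|u_a\|$.

Take $r=1$, $\varepsilon=1/(2C_2)$ and $q=\lfloor\min\{(n/C_\varepsilon)^{1/d'},m^{1/d}\}\rfloor$. Lemma 4(ii) gives $E_{\rm approx}\le(\varepsilon+C\rho/h)\|u_a\|$. Now (10) implies
$$\tfrac12\le C\bigl(\rho/h+\rho^2/h^2\bigr).$$
Hence $\rho\ge ch$, and $h\asymp\min\{n/m,m^{-1/d}\}$.

(b) Let $\phi$ be the B-spline of degree $\kappa$, scaled to have support $[-\frac12,\frac12]$ and maximum $1$. Then
$$z(y)=\psi\Bigl(\sum_{i=1}^d\phi(y_i)-d+\tfrac12\Bigr)$$
is a nonzero network with two hidden layers and $d(\kappa+2)+1$ neurons. It is supported in $T$. Choose a mollification of $z$ with relative $L^2$ error at most $\varepsilon$. Place $4m$ disjoint copies of it in $\Omega$, scaled by $h=cm^{-1/d}$ in all directions. The estimates of (a) apply again and give $\rho\ge ch$. ∎

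For $n\le m^{1-1/d}$, the value $\rho_*$ in Theorem 2 is thus optimal up to its logarithmic factor, among all methods and all choices of points.

### 5.3. The optimal order on approximation classes

Let $\mathcal U_\beta$ be the set of continuous $u\in V$ with
$$E_{\rm pde}\le1,\qquad\inf_{v\in\mathcal R_n}\|v-u\|\le n^{-\beta}\quad\forall n\ge1 .$$
Let $e_m$ be the infimum of the errors that a single method guarantees for each $u\in\mathcal U_\beta$ with probability at least $3/4$.

**Corollary 1.** *Let $\beta\ge2/(d-1)$ and $\varepsilon>0$. With constants depending on $d,\beta,\varepsilon$, all sufficiently large $m$ satisfy*
$$c\,m^{-\frac{2\beta}{2+\beta}}\le e_m\le C\,m^{-\frac{2\beta}{2+\beta}+2\varepsilon}.$$

*Proof.* Testing the residual with $u$ shows $\|u\|\le1$ on $\mathcal U_\beta$. We may assume that $\varepsilon$ is small. The upper bound is then Theorem 3 with $n=\lceil m^{2/(2+\beta)}\rceil$ and $r=2$.

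For the lower bound take $r\ge3d'\beta$ in the definition of $\Psi$, and let $q=\lfloor m^{2/(d'(2+\beta))}\rfloor$. The assumption on $\beta$ ensures $q\le m^{1/d}$. The functions (11) satisfy
$$\inf_{v\in\mathcal R_n}\|v-u_a\|\le C(q^{d'}/n)^\beta\|u_a\|\qquad\forall n\ge1 .$$
For $n<(40q)^{d'}$ this follows by taking $v=0$. Otherwise it follows from Lemma 4(i) with the largest admissible $K$.

Rescale these functions to have norm $ch^2$. Since $h^2q^{d'\beta}\le1$, they belong to $\mathcal U_\beta$ for small $c$, and so does $0$. As in the proof of Theorem 4, there is a run in which the method returns the same output for $0$ and for one of them, and meets its guarantee for both. Therefore
$$2e_m\ge ch^2\asymp m^{-2\beta/(2+\beta)}.\qquad∎$$

For $\kappa\ge2$, scaled copies of the bump from Theorem 4(b) with norm $cm^{-2/d}$ belong to the corresponding class for networks with two hidden layers. On that class no method exceeds the order $2/d$, however large $\beta$ is.

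## References

1. A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Mach. Learn.* 14, 1994.
2. N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
3. M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Inf. Inference* 10, 2021.
4. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
5. C. Gräser, P. A. Alathur Srinivasan. Error bounds for PDE-regularized learning. arXiv preprint, March 2020.
6. P. Grohs, S. Lanthaler, M. Trautner. Theory-to-practice gap for neural networks and neural operators. arXiv:2503.18219.
7. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
8. P. Grohs, F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. *Found. Comput. Math.* 24, 2024.
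9. T. Jahn, T. Ullrich, F. Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. arXiv:2212.00445.
10. A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.
11. J. M. Klusowski, A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.
12. D. Krieg, E. Novak, M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91, 2022.
13. X. Liu, T. Mao, J. Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.
14. B. F. Logan, L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42, 1975.
15. S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* 42, 2015.
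16. V. Nakos, Z. Song, Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.
17. D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.
18. P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
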